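\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\FL}{\mathcal{F}L^{1}}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1:} \textit{#2}\par\smallskip}

\begin{document}

\title[Critical NLS: Cost of fast controls]{Fast controls for the energy-critical Schr\"odinger equation in $\R^3$: Polynomial cost and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the cost of driving the focusing or defocusing energy-critical Schr\"odinger equation in $\R^3$ to rest in a short time $T$, with a control supported outside a ball. For the linear equation this cost is at least exponential in $1/T$. First, for every $H^\infty$ datum that does not vanish identically in the ball, we prove that the cost in the Wiener algebra has exact order $T^{-6/5}$, and that the least scattering norm of the controlled solution has exact order $T^{-1/10}$. Next, for every $H^1$ datum, we bound the cost in $H^1$ by a power of $1/T$, which we do not optimize. For small data the bound is proportional to the fifth root of their norm, and this root is optimal. Finally, our bounds on the control and on the Strichartz norm of the state are uniform on all balls of $H^1$ in the defocusing case. In the focusing case they are uniform on balls of radius less than $3^{1/4}\pi/\sqrt2$, by a recent scattering theorem of Su and Zhao, and the bound on the state fails at that radius.
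\end{abstract}

\maketitle

\section{Introduction}
The quintic Schr\"odinger equation in three dimensions,
\begin{equation}\label{free}
\mathcal P(u):=i\partial_tu+\Delta u+N(u)=0,\qquad N(u):=\mu|u|^4u,\quad \mu=\pm1,
\end{equation}
is energy-critical: the scaling $u\mapsto\lambda^{1/2}u(\lambda^2t,\lambda x)$ preserves its solutions and their energy
\[
E(u)=\frac12\int_{\R^3}|\nabla u|^2\,dx-\frac\mu6\int_{\R^3}|u|^6\,dx .
\]
It is defocusing for $\mu=-1$. For $\mu=1$ it is focusing and has the stationary solution $W(x)=(1+|x|^2/3)^{-1/2}$. Local control results for \eqref{free} treat $N(u)$ as an error term, and so they inherit the exponential cost of fast controls for the linear equation. We show that $N(u)$ can be used to remove this exponential, and we prove lower bounds that limit the gain.

\subsection{The problem and related literature}
Write $B_r$ for the open ball of radius $r$ centered at $0$. Fix $R\ge1$ and $\varphi\in C^\infty(\R^3;[0,1])$, with $\varphi=0$ on $B_R$ and $\varphi=1$ outside $B_{R+1}$. We consider
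\begin{equation}\label{sys}
\begin{cases}
i\partial_tu+\Delta u+N(u)=\varphi(x)h(t,x)&\text{on }[0,T]\times\R^3,\\
u(0)=u_0\in H^1(\R^3).
\end{cases}
\end{equation}
For an interval $I$, set
\[
X(I)=C(I;H^1)\cap L^{10}(I;W^{1,30/13}),\qquad S(I)=L^{10}(I\times\R^3).
\]
A \emph{null pair} for $u_0$ in time $T$ is a solution $(u,h)\in X([0,T])\times C([0,T];H^1)$ of \eqref{sys} with $u(T)=0$.

Braz e Silva, Capistrano-Filho, Carvalho and Dos Santos Ferreira \cite[Theorem 1.1]{BCCD} proved that a null pair exists when $\|u_0\|_{H^1}\le\delta(T)$. Their radius $\delta(T)$ is at most $C/(T\gamma_T)$, where $\gamma_T$ is the linear cost defined below, so it is exponentially small as $T\to0$. This leads to the following question.

\medskip
\noindent\textbf{Cost problem:} How large must a null pair be as $T\to0$, and on which balls of $H^1(\R^3)$ can it be bounded uniformly?
\medskip

The argument of \cite{BCCD} builds on Rosier and Zhang \cite{RZ}. Capistrano-Filho, Rosier and Zhang \cite{CRZ} recently extended the small-data result to the exterior of a non-trapping obstacle. For subcritical defocusing equations on compact manifolds, Dehman, G\'erard and Lebeau \cite{DGL} and Laurent \cite{La} controlled large data in large time under geometric assumptions. The exponential cost of fast controls for the linear equation was studied by Miller \cite{Mi}, and in the whole space by Wang, Wang and Zhang \cite{WWZ}.

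The work closest to ours in method is that of Niu and Xiang \cite{NX}, who proved small-time global exact controllability of the cubic equation on the circle. They regularize the state and then send high-frequency packets through the uncontrolled region, where these induce a phase and a transport. Their theorem contains no estimate of the cost.

\subsection{Main results}
Constants may always depend on $\varphi$ and $R$. Unless a sign is specified, the results hold for both $\mu=1$ and $\mu=-1$. Let $\FL$ be the Wiener algebra, with norm $\|\widehat f\|_{L^1}$, and let $H^\infty=\bigcap_mH^m$. Our first result gives matching lower and upper bounds.

\begin{theorem}[Sharp rates for smooth data]\label{sharp}
Let $u_0\in H^\infty(\R^3)$ be not identically zero on $B_R$. There are $c,C,T_0>0$, depending on $u_0$, such that the following holds for $0<T\le T_0$.
\begin{itemize}
\item[(i)] Every null pair satisfies, for all $1\le p\le\infty$ and $5\le q\le\infty$,
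\[
\|h\|_{L^p(0,T;\FL)}\ge c\,T^{\frac1p-\frac65},\qquad
\|u\|_{L^q((0,T)\times\R^3)}\ge c\,T^{\frac1q-\frac15},
\]
and also $\|u\|_{L^\infty(0,T;H^1)}\ge c\,T^{-1}$.
\item[(ii)] There is a null pair that satisfies, for all these $p$ and $q$,
\[
\|h\|_{L^p(0,T;\FL)}\le C\,T^{\frac1p-\frac65},\qquad
\|u\|_{L^q((0,T)\times\R^3)}\le C\,T^{\frac1q-\frac15},
\]
and also $\|u\|_{L^\infty(0,T;H^1)}+T\|h\|_{L^\infty(0,T;H^1)}\le C\,T^{-6/5}$.
\end{itemize}
\end{theorem}

In particular, the least possible value of $\|u\|_{S([0,T])}$ has exact order $T^{-1/10}$. The cost remains polynomial for data that are only in the energy space.

\begin{theorem}[Polynomial cost in $H^1$]\label{poly}
There is an absolute constant $\kappa$ with the following property. Let $L>0$, $0<T\le1$ and $u_0\in H^1(\R^3)$. Assume that the solution $v$ of \eqref{free} with datum $u_0$ exists on $[0,T]$, with $\|v\|_{X([0,T])}\le L$. Then there is a null pair with
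\begin{equation}\label{polybound}
\|h\|_{C([0,T];H^1)}+\|u\|_{X([0,T])}\le C\,T^{-\kappa}\|u_0\|_{H^1}^{1/5},
\end{equation}
where $C=C(L)$.
\end{theorem}

By local existence, the assumption holds for each $u_0\in H^1$ and all small $T$, with $L$ independent of $T$. Thus the smallness condition of \cite{BCCD} can be dropped, even for focusing data whose uncontrolled solution blows up.

To compare the linear and nonlinear costs, define
\[
\mathcal C(T,\delta)=\sup_{\|u_0\|_{H^1}\le\delta}\ \inf\big\{\|h\|_{C([0,T];H^1)}:\ (u,h)\text{ is a null pair for }u_0\text{ in time }T\big\}.
\]
Let $\gamma_T$ be the same quantity for the linear equation and $\delta=1$. It is finite by \cite[Theorem 1.2]{BCCD} and the open mapping theorem.

\begin{theorem}[The two regimes]\label{law}
There are $c,C,\delta_0>0$ such that, for $0<T\le1$ and $0<\delta\le\delta_0$, one has $\gamma_T\ge c\,e^{c/T}$ and
\[
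c\min\Big\{\gamma_T\delta,\frac{\delta^{1/5}}{T}\Big\}\le\mathcal C(T,\delta)\le
C\,T^{1-\kappa}\min\Big\{\gamma_T\delta,\frac{\delta^{1/5}}{T}\Big\}.
\]
\end{theorem}

The two regimes meet at the exponentially small value $\delta=(T\gamma_T)^{-5/4}$. This value shows that the exponent $1/5$ in \eqref{polybound} cannot be increased, whatever $\kappa$ is. Our last result determines the balls on which \eqref{polybound} is uniform. Put
\[
\delta_*=\sqrt{2E(W)}=3^{1/4}\pi/\sqrt2\quad\text{if }\mu=1,\qquad \delta_*=\infty\quad\text{if }\mu=-1 .
\]

\begin{theorem}[The optimal radius]\label{radius}
\leavevmode
\begin{itemize}
\item[(i)] If $\delta<\delta_*$, $\|u_0\|_{H^1}\le\delta$ and $0<T\le1$, there is a null pair satisfying \eqref{polybound} with $C=C(\delta)$.
\item[(ii)] Let $\mu=1$. For all $T,L>0$ there is $u_0\in C_c^\infty(\R^3)$, with $\|u_0\|_{H^1}<\delta_*$, such that every solution $u\in X([0,T])$ of \eqref{sys}, for any control, has $\|u\|_{X([0,T])}>L$.
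\end{itemize}
\end{theorem}

Part (i) uses the scattering theorem of \cite{CKSTT} for $\mu=-1$ and that of the preprint \cite{SZ} for $\mu=1$. Nothing else in the paper depends on these two theorems.

\begin{remark}
We describe the construction and the origin of its ingredients.
\begin{itemize}
\item \emph{Resonance.} Three packets of amplitude $A$ and frequencies $\lambda e_1,3\lambda e_1,4\lambda e_1$, with $\lambda\sim1/T$, meet in the ball. Since
\[
1-3+1-3+4=0=1^2-3^2+1^2-3^2+4^2,
\]
they leave behind a non-oscillating wave of size $TA^5$. Carles and Kappeler \cite{CK} used this resonance to prove norm inflation on the torus. Our use of the Wiener algebra follows Carles, Dumas and Sparber \cite{CDS}. Here the envelopes are chosen so that the new wave cancels a prescribed state.
\item \emph{Exact exit.} For very small data, the tails of the packets would be larger than $TA^5$. We remove the tails exactly with the two-time inequality of \cite{WWZ}, a quantitative $L^2$ counterpart of the unique continuation property in \cite[Lemma 3.1]{BCCD}.
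\item \emph{Iteration.} Steering by a higher-order term is the power series method of Coron and Cr\'epeau \cite{CC}. We reach zero by an iteration on shrinking time intervals, in the manner of Lebeau and Robbiano \cite{LR}.
\end{itemize}
\end{remark}

\subsection{Structure of the paper}
Section \ref{S2} collects what we need about the Cauchy problem. Section \ref{S3} constructs the controls, and Section \ref{S4} proves the lower bounds. Section \ref{S5} lists questions that we leave open.

\section{Preliminaries on the Cauchy problem}\label{S2}
\subsection{The energy space}
A solution of \eqref{free} will be called \emph{free}. For $t_0\in I$, write $\mathcal Du(t)=i\int_{t_0}^te^{i(t-s)\Delta}N(u(s))\,ds$. The Strichartz, Sobolev and H\"older inequalities give, with constants independent of $I$,
\begin{equation}\label{str}
\begin{gathered}
\|e^{it\Delta}y\|_X\le C\|y\|_{H^1},\qquad \|u\|_S\le C_{Sob}\|u\|_X,\qquad
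\|\mathcal Du\|_X\le C\|u\|_S^4\|u\|_X,\\
\|\mathcal Du-\mathcal Du'\|_X\le C(\|u\|_S+\|u'\|_S)^3(\|u\|_X+\|u'\|_X)\|u-u'\|_X ;
\end{gathered}
\end{equation}
see \cite[Section 2]{BCCD}. Subdividing $I$, one obtains uniqueness in $X(I)$ and, for free solutions,
\begin{equation}\label{persist}
\|v\|_{S(I)}\le L\quad\Longrightarrow\quad\|v\|_{X(I)}\le C(L)\|v(t_0)\|_{H^1}.
\end{equation}
If $\|u(t_0)\|_{H^1}+\|f\|_{L^1(I;H^1)}$ is below an absolute constant, then $\mathcal P(u)=f$ has a solution in $X(I)$. It is a Lipschitz function of $(u(t_0),f)$, uniformly in $I$ \cite[Theorem 2.3]{BCCD}. We shall often use the Galilean identity
\begin{equation}\label{gal}
e^{it\Delta}(e^{i\zeta\cdot x}a)(x)=e^{i\zeta\cdot x-it|\zeta|^2}(e^{it\Delta}a)(x-2t\zeta),
\end{equation}
which also holds for the flow of \eqref{free}.

\subsection{Weighted Wiener algebras}
We normalize the Fourier transform by $f(x)=\int e^{ix\cdot\xi}\widehat f(\xi)\,d\xi$. For a weight $w$, let $\|f\|_w=\|w\widehat f\|_{L^1}+\|w\widehat f\|_{L^2}$. For an integer $m\ge0$ and $\lambda\ge1$, we denote this norm by
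\[
\|f\|_m\ \text{ if }w=(1+|\xi|)^m,\qquad
\|f\|_{m,\lambda}\ \text{ if }w=\big(1+\operatorname{dist}(\xi,\lambda\mathbb Ze_1)\big)^m .
\]
Both weights are said to have order $m$. Let $\cA^m=\{f:\|f\|_m<\infty\}$. Then
\[
H^{m+2}\hookrightarrow\cA^m\hookrightarrow H^m\cap W^{m,\infty},\qquad \|f\|_0\le\|f\|_{m,\lambda}\le\|f\|_m .
\]
Translations, conjugation and $e^{it\Delta}$ preserve all these norms, and multiplication by $e^{ik\lambda x_1}$, $k\in\mathbb Z$, preserves $\|\cdot\|_{m,\lambda}$. Each weight satisfies $w(\xi+\xi')\le w(\xi)w(\xi')$ and $w(\xi+\xi')\le2^m(w(\xi)+w(\xi'))$. Young's inequality therefore gives, uniformly in $\lambda$,
\begin{equation}\label{alg}
\|fg\|_w\le\|f\|_w\|g\|_w,\qquad \|N(f)\|_w\le C_m\|f\|_0^4\|f\|_w .
\end{equation}
We also have
\begin{equation}\label{disp}
\|e^{it\Delta}f-f\|_m\le|t|\,\|f\|_{m+2}.
\end{equation}

Part (b) of the next lemma is a version of the smoothing effect of Hayashi, Nakamitsu and Tsutsumi \cite{HNT}.

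\begin{lemma}\label{cauchy}
There is an absolute constant $c_0>0$ such that, if $g\in\cA^m$, $0<\tau\le1$ and $\tau\|g\|_0^4\le c_0$, then there is a free solution $v\in C([0,\tau];\cA^m)$ with datum $g$. It has the following properties.
\begin{itemize}
\item[(a)] For each weight $w$ as above, of order at most $m$,
\[
\|v(t)\|_w\le C_m\|g\|_w,\qquad\|v(t)-e^{it\Delta}g\|_w\le C_m\tau\|g\|_0^4\|g\|_w .
\]
\item[(b)] If $g$ is supported in $\overline{B_\rho}$ and $\psi\in C_c^\infty$, then $\|\psi v(\tau)\|_n\le C_{n,\rho,\psi}\,\tau^{-n-2}\|g\|_0$ for every $n\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
For small $c_0$, the Duhamel map is a $\frac12$-contraction of the ball of radius $2\|g\|_0$ in $C([0,\tau];\cA^0)$. Persistence of regularity and (a) follow from \eqref{alg} and Gronwall's lemma.

For (b), let $v_\zeta$ be the solution with datum $g_\zeta=e^{i\zeta\cdot x}g$, $\zeta\in\R^3$. We have $\|g_\zeta\|_0=\|g\|_0$. Since $g$ has compact support, $\zeta\mapsto g_\zeta\in\cA^0$ is smooth, with $\|\partial_\zeta^\alpha g_\zeta\|_0\le C_{\alpha,\rho}\|g\|_0$. As $N$ is a real polynomial, the fixed point $v_\zeta$ is smooth in $\zeta$. Differentiate Duhamel's formula and absorb the term containing the highest derivative. Induction on $|\alpha|$ gives $\|\partial_\zeta^\alpha v_\zeta(t)\|_0\le C_{\alpha,\rho}\|g\|_0$. By Galilean invariance,
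\[
v(\tau,x-2\tau\zeta)=e^{-i\zeta\cdot x+i\tau|\zeta|^2}v_\zeta(\tau,x).
\]
Thus $v(\tau)$ is smooth, and differentiation at $\zeta=0$ gives $|\partial_x^\alpha v(\tau,x)|\le C\tau^{-|\alpha|}\|g\|_0$ on the support of $\psi$. We conclude with $H^{n+2}\hookrightarrow\cA^n$.
\end{proof}

\subsection{From free solutions to controlled ones}
Fix a real $\chi\in C_c^\infty(B_{R+2})$ equal to $1$ on $B_{R+1}$. Given $\rho\ge R+2$, fix a real $\widetilde\chi\in C_c^\infty(B_{\rho+1})$ equal to $1$ on $B_\rho$.

\begin{definition}
An \emph{arc} on $[t_1,t_2]$ is a function $u\in C([t_1,t_2];\cA^3)\cap C^1([t_1,t_2];\cA^1)$ whose force $f=\mathcal P(u)$ vanishes on $B_{R+1}$ and satisfies $f(t_1)=f(t_2)=0$.
\end{definition}

An arc belongs to $X$ and solves the controlled equation with $h=f$, because $\varphi f=f$. When arcs with matching endpoints are concatenated, the control remains continuous.

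\begin{lemma}\label{arc}
Let $g\in\cA^4$, $\tau$ and $v$ be as in Lemma \ref{cauchy}. There is an arc of duration $\tau$ from $\widetilde\chi g$ to $\chi v(\tau)$ such that
\begin{equation}\label{arcbound}
\|u(t)\|_j+\tau\|f(t)\|_j\le C_\rho\big(\|g\|_j+\tau\|g\|_{j+1}\big),\qquad j=0,1 .
\end{equation}
The same holds with $\widetilde\chi$ replaced by $1$.
\end{lemma}
\begin{proof}
Let $\chi_t=(1-t/\tau)\widetilde\chi+(t/\tau)\chi$. Then
\[
f^0:=\mathcal P(\chi_tv)=i(\partial_t\chi_t)v+2\nabla\chi_t\cdot\nabla v+(\Delta\chi_t)v+(\chi_t^5-\chi_t)N(v)
\]
belongs to $C([0,\tau];\cA^3)$ and vanishes on $B_{R+1}$. By \eqref{alg} and Lemma \ref{cauchy}(a), the pair $(\chi_tv,f^0)$ satisfies \eqref{arcbound}. To correct the endpoints, take $\theta\in C_c^\infty((-1,1))$ with $\theta(0)=0$ and $\theta'(0)=1$. For $0<\nu<\tau/2$, set
\[
u=\chi_tv+i\nu\,\theta(t/\nu)f^0(0)+i\nu\,\theta((t-\tau)/\nu)f^0(\tau).
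\]
The endpoint values are unchanged. The force $\mathcal P(u)$ vanishes on $B_{R+1}$ and at $t=0,\tau$, and
\[
\mathcal P(u)=f^0-\theta'(t/\nu)f^0(0)-\theta'((t-\tau)/\nu)f^0(\tau)+O(\nu)\quad\text{in }C([0,\tau];\cA^1).
\]
It suffices to take $\nu$ small.
\end{proof}

\section{Fast controls for the critical equation}\label{S3}
Given $\rho\ge R+2$, we put $b=9\rho$. We also fix $\beta\in C_c^\infty(B_{1/2};[0,1])$ equal to $1$ on $B_{1/4}$.

\subsection{Linear equation: Packets that leave the ball}
We use the following result \cite[Theorem 1.1]{WWZ}. There is an absolute constant $C$ such that, for any two balls $D_+,D_-\subset\R^3$ of radius $r$, any $\tau>0$ and any $z\in L^2$,
\begin{equation}\label{wwz}
\|z\|_{L^2}^2\le Ce^{Cr^2/\tau}\sum_\pm\|e^{\pm i\tau\Delta/2}z\|_{L^2(\R^3\setminus D_\pm)}^2 .
\end{equation}

\begin{lemma}\label{packet}
There is $\Lambda\ge13b$, depending only on $\rho$, with the following property. Let $0<\tau\le1$, $\lambda=\Lambda/\tau$ and $k\in\{1,3,4\}$, and let $a\in\cA^{m+2}$ be supported in $B_b$. Then there is $\widetilde a\in\cA^m$ such that
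\[
\|\widetilde a-a\|_m\le C_{m,\rho}\,\tau\|a\|_{m+2},\qquad
e^{\pm i\tau\Delta/2}(e^{ik\lambda x_1}\widetilde a)=0\ \text{ on }B_b .
\]
\end{lemma}
\begin{proof}
Let $D_\pm=B_{b+1}\mp k\Lambda e_1$, and consider the orthogonal projections
\[
\Pi_\pm=e^{\mp i\tau\Delta/2}\,\mathbf 1_{D_\pm}\,e^{\pm i\tau\Delta/2}
\]
in $L^2$. Let $M=Ce^{C(b+1)^2/\tau}$. Applied to the range of $\Pi_-$, inequality \eqref{wwz} gives $\|\Pi_+\Pi_-\|^2\le1-1/M$. Hence
\[
\|y_+\|_{L^2}^2+\|y_-\|_{L^2}^2\le2M\|y_++y_-\|_{L^2}^2\qquad\text{for }y_\pm\in\operatorname{Ran}\Pi_\pm ,
\]
and the sum of the two ranges is closed. Let $a^\flat=e^{\tau\Delta/2}a$, and let $z=y_++y_-$ be its orthogonal projection on that sum. Then $\Pi_\pm(a^\flat-z)=0$. From $\|z\|_{L^2}^2=\sum_\pm\langle\Pi_\pm a^\flat,y_\pm\rangle$ we get
\[
\|z\|_{L^2}\le\sqrt{2M}\sum_\pm\|\Pi_\pm a^\flat\|_{L^2}.
\]
The kernel of $e^{(1\pm i)\tau\Delta/2}$ is bounded by $C\tau^{-3/2}e^{-|x|^2/(4\tau)}$, and $\operatorname{dist}(D_\pm,B_b)\ge\Lambda/2$. Therefore, if $\Lambda$ is large enough in terms of $b$,
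\[
\|z\|_{L^2}\le C_\rho\sqrt M\,\tau^{-3/2}e^{-\Lambda^2/(16\tau)}\|a\|_0\le C_\rho\, e^{-1/\tau}\|a\|_0 .
\]

Let $J_\tau$ be convolution with a standard mollifier supported in $B_\tau$, and put $\widetilde a=J_\tau(a^\flat-z)$. Since $J_\tau$ commutes with $e^{it\Delta}$, the function $e^{\pm i\tau\Delta/2}\widetilde a$ vanishes on $B_b\mp k\Lambda e_1$. By \eqref{gal}, this is the required vanishing. Finally, $\|J_\tau a^\flat-a\|_m\le C\tau\|a\|_{m+2}$ and $\|J_\tau z\|_m\le C\tau^{-m-2}\|z\|_{L^2}\le C\tau\|a\|_0$.
\end{proof}

From now on $\Lambda$ is fixed by this lemma, and $\lambda$ stands for $\Lambda/\tau$.

\begin{lemma}\label{exit}
If $0<\tau\le1$ and $r\in\cA^m$ is supported in $\overline{B_\rho}$, then $\|\chi e^{i\tau\Delta}r\|_m\le C_{m,\rho}\|r\|_{m,\lambda}$.
\end{lemma}
\begin{proof}
The two weights coincide for $|\xi|\le\lambda/2$, so $\|\beta(D/\lambda)r\|_m\le\|r\|_{m,\lambda}$. The convolution kernel of $e^{i\tau\Delta}(1-\beta(D/\lambda))$ is the oscillatory integral
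\[
K(x)=\Big(\frac\lambda{2\pi}\Big)^3\int e^{i\lambda(x\cdot\zeta-\Lambda|\zeta|^2)}(1-\beta(\zeta))\,d\zeta .
\]
For $|x|\le3\rho$ and $|\zeta|\ge1/4$ we have $|x-2\Lambda\zeta|\ge\Lambda|\zeta|$. Repeated integration by parts shows that every derivative of $K$ is bounded on $B_{3\rho}$, uniformly in $\tau$. Thus $\|\chi(K*r)\|_{H^{m+2}}\le C\|r\|_{L^1}\le C\|r\|_0$.
\end{proof}

\subsection{Nonlinear equation: Cancellation by resonance}
The next proposition is the main step of the construction.

\begin{proposition}\label{core}
For $m\ge4$ there are $\varepsilon_0,C>0$, depending on $m$ and $\rho$, with the following property. Let $g$ be supported in $\overline{B_\rho}$, with $\|g\|_{3m+11}\le\sigma$ for some $\sigma>0$. For $0<\tau\le1$, set
\[
A=(\sigma/\tau)^{1/5},\qquad\varepsilon=(\tau\sigma^4)^{1/5},
\]
and assume $\varepsilon\le\varepsilon_0$. Then there is an arc of duration $\tau$ from $g$ to a state $g'$ supported in $B_{R+2}$, such that
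\begin{gather}
\|u(t)\|_j+\tau\|f(t)\|_j\le CA\tau^{-j}\quad(j=0,1),\label{core1}\\
\|g'\|_j\le CA\tau^{-j}\quad(0\le j\le m),\label{core2}\\
\|g'\|_{m,\lambda}\le C(\varepsilon+\tau)\sigma.\label{core3}
\end{gather}
\end{proposition}
\begin{proof}
Note that $\tau A^4=\varepsilon$ and $\tau A^5=\sigma=\varepsilon A$. We write $x=(x_1,x')$, work on the time interval $[-\tau/2,\tau/2]$, and proceed in four steps.

\step{1}{The envelopes.}
Let $\ell=m+4$. Take a real $a_3\in C_c^\infty(B_b)$ equal to $1$ on $B_{8\rho}$, and set
\[
a_1(x)=\max\{x_1,0\}^{\ell}\,a_3(x),\qquad
a_4(x)=\frac{c_*}{\sigma}\,(\partial_1^{2\ell+1}g)(-x_1/3,x'),
\]
where $c_*$ is defined by $\frac{3i\mu}{2\Lambda}\big(\frac34\big)^{2\ell+1}(2\ell)!\,c_*=-1$. The three functions are supported in $B_b$. They satisfy $\|a_k\|_{m+2}\le C$, because $a_1\in H^{m+4}$ and $m+2+2\ell+1=3m+11$. We claim that
\begin{equation}\label{deposit}
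\frac{3i\mu\sigma}{2\Lambda}\int_{-\Lambda}^{\Lambda}a_1(x-se_1)^2\,a_3(x-3se_1)^2\,a_4(x-4se_1)\,ds=-g(x),\qquad x\in B_\rho .
\end{equation}
Indeed, put $y=x_1-s$. Then $a_4(x-4se_1)=c_*\sigma^{-1}(\partial_1^{2\ell+1}g)(x_1-4y/3,x')$. This vanishes unless $|y|\le3\rho/2$. In that case $|s|<\Lambda$, and both $x-se_1$ and $x-3se_1$ lie in $B_{8\rho}$. So the integral equals
\[
\frac{c_*}{\sigma}\int_0^\infty y^{2\ell}(\partial_1^{2\ell+1}g)(x_1-4y/3,x')\,dy=\frac{c_*}{\sigma}\Big(\frac34\Big)^{2\ell+1}(2\ell)!\,g(x),
\]
by Taylor's formula. This proves \eqref{deposit}.

\step{2}{The arc.}
Let $\widetilde a_k$ be given by Lemma \ref{packet}, let $\phi_k(t,x)=k\lambda x_1-k^2\lambda^2t$, and define
\[
U(t)=A\sum_{k\in\{1,3,4\}}e^{it\Delta}(e^{ik\lambda x_1}\widetilde a_k),\qquad
U^0(t,x)=A\sum_{k\in\{1,3,4\}}e^{i\phi_k}a_k(x-2k\lambda te_1).
\]
Then $U(\pm\tau/2)=0$ on $B_b$. By \eqref{gal} and \eqref{disp}, for $|t|\le\tau/2$ and $j\le m$,
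\[
\|U\|_{m,\lambda}\le CA,\qquad\|U\|_j\le CA\tau^{-j},\qquad\|U-U^0\|_{m,\lambda}\le C\tau A .
\]
Let $v$ be the free solution with $v(-\tau/2)=g+U(-\tau/2)$. This datum has norm at most $CA$ in $\cA^0$, so Lemma \ref{cauchy} applies if $\varepsilon_0$ is small. Since $\widetilde\chi v(-\tau/2)=g$, Lemma \ref{arc} gives an arc from $g$ to $g':=\chi v(\tau/2)$ that satisfies \eqref{core1}. Lemma \ref{cauchy}(a) gives \eqref{core2}.

\step{3}{Expansion of the final state.}
Here $O(\cdot)$ refers to the norm $\|\cdot\|_{m,\lambda}$. Lemma \ref{cauchy}(a) gives $v-U=O(\sigma+\tau A^5)=O(\varepsilon A)$. By \eqref{alg}, it follows that $N(v)-N(U^0)=O((\varepsilon+\tau)A^5)$. Also $e^{i\tau\Delta}g=g+O(\tau\sigma)$. Hence
\begin{equation}\label{born}
v(\tau/2)=U(\tau/2)+g+i\int_{-\tau/2}^{\tau/2}e^{i(\tau/2-t)\Delta}N(U^0(t))\,dt+O\big((\varepsilon+\tau)\sigma\big).
\end{equation}
For $\mathbf k\in\{1,3,4\}^5$, put
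\[
n=k_1-k_2+k_3-k_4+k_5,\qquad\omega=k_1^2-k_2^2+k_3^2-k_4^2+k_5^2 .
\]
Let $F_{\mathbf k}(s,x)$ be the product of the five factors $a_{k_j}(x-k_jse_1)$, the second and fourth being conjugated. Then $\|F_{\mathbf k}(s)\|_{m+2}+\|\partial_sF_{\mathbf k}(s)\|_m\le C$, and
\[
N(U^0)=\mu A^5\sum_{\mathbf k}e^{i(n\lambda x_1-\omega\lambda^2t)}F_{\mathbf k}(2\lambda t,x).
\]
Apply \eqref{gal} and \eqref{disp} to each term and change variables by $s=2\lambda t$. Up to $O(\tau\sigma)$, the integral term in \eqref{born} equals $\sum_{\mathbf k}I_{\mathbf k}$, where
\[
I_{\mathbf k}(x)=\frac{i\mu\sigma}{2\Lambda}\,e^{i\phi_n(\tau/2,x)}\int_{-\Lambda}^\Lambda e^{i\lambda(n^2-\omega)s/2}\,F_{\mathbf k}\big(s,x-n(\Lambda-s)e_1\big)\,ds .
\]

\step{4}{Only the resonant term remains in the ball.}
If all the $k_j$ equal $k$, then $n=k$ and $I_{\mathbf k}$ is supported in $B_b+k\Lambda e_1$, so $\chi I_{\mathbf k}=0$. Otherwise two factors move at different speeds, and $F_{\mathbf k}(s,y)\ne0$ forces $|s|\le2b$ and $|y|\le9b$. There are then three cases.

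If $n\ne0$, then $|x|\ge\Lambda-11b\ge2b$ on the support of $I_{\mathbf k}$, and again $\chi I_{\mathbf k}=0$.

If $n=0$ and $\omega\neq0$, one integration by parts in $s$ gives $\|I_{\mathbf k}\|_m\le C\sigma/\lambda\le C\tau\sigma$.

If $n=\omega=0$, the pair $(k_2,k_4)$ and the triple $(k_1,k_3,k_5)$ have the same sum and the same sum of squares. For pairs, these two numbers can be
\[
(2,2),\ (4,10),\ (5,17),\ (6,18),\ (7,25),\ (8,32).
\]
For triples of sum at most $8$, they can be $(3,3)$, $(5,11)$, $(6,18)$, $(7,19)$, $(8,26)$. So $k_2=k_4=3$, and $(k_1,k_3,k_5)$ is one of the three orderings of $(1,1,4)$. By \eqref{deposit}, these three terms add up to $-g$ on $B_\rho$.

Multiplying \eqref{born} by $\chi$ and using $\chi U(\tau/2)=0$, we obtain \eqref{core3}.
\end{proof}

Proposition \ref{core} loses derivatives and Lemma \ref{cauchy}(b) restores them. By alternating the two we reach zero exactly.

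\begin{proposition}\label{iter}
Let $0<T\le1$, and let $g$ be supported in $\overline{B_\rho}$ with $\|g\|_{23}\le\sigma$. There is a null pair for $g$ in time $T$, with $u,h\in C([0,T];\cA^1)$, $h(0)=h(T)=0$ and
\[
\|u(t)\|_1+\|h(t)\|_1\le C_\rho\,\sigma^{1/5}(1+\sigma)^{36}\,T^{-500}.
\]
\end{proposition}
\begin{proof}
We may assume $\sigma>0$. Define $\eta$ by $\eta^{1/5}=2^{-501}$. With $0<c\le1$ to be chosen, set for $n\ge0$
\[
t_n=2^{-n-2}T,\qquad\sigma_n=\eta^n\sigma,\qquad\tau_n=c\,t_n^{125}(1+\sigma)^{-9}\le t_n .
\]
Start from $g_0=g$, and suppose that $g_n$ is supported in $\overline{B_\rho}$ with $\|g_n\|_{23}\le\sigma_n$. Both $\tau_n$ and $(\tau_n\sigma_n^4)^{1/5}$ are at most $c^{1/5}t_n^{25}/(1+\sigma)$. For small $c$, Proposition \ref{core} with $m=4$ gives an arc of duration $\tau_n$ from $g_n$ to a state $g_n'$ with
\[
\|g_n'\|_0\le Cc^{1/5}t_n^{25}\,\frac{\sigma_n}{1+\sigma}\le Cc^{1/5}.
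\]
For small $c$, we can then apply Lemma \ref{arc} to $g_n'=\widetilde\chi g_n'$ with duration $t_n$. By Lemma \ref{cauchy}(b), the endpoint $g_{n+1}$ of this second arc satisfies
\[
\|g_{n+1}\|_{23}\le Ct_n^{-25}\|g_n'\|_0\le Cc^{1/5}\sigma_n .
\]
These constants depend only on $\rho$. We fix $c$ so that $Cc^{1/5}\le\eta$, and the induction continues.

By \eqref{core1}, \eqref{core2} and \eqref{arcbound}, on both arcs
\[
\|u\|_1+\|f\|_1\le C(\sigma_n/\tau_n)^{1/5}\tau_n^{-3}\le C\sigma_n^{1/5}\tau_n^{-4}\le C\,2^{-n}\sigma^{1/5}(1+\sigma)^{36}T^{-500}.
\]
The concatenation of all the arcs has duration $T'=\sum(\tau_n+t_n)\le T$, and $u,f\to0$ in $\cA^1$ as $t\to T'$. We extend both by zero and take $h=f$.
\end{proof}

\subsection{Smooth data: Proof of Theorem \ref{sharp}(ii)}
Take $\rho=R+2$. In this subsection, constants may depend on $u_0$ and on the integer parameters, but not on $\tau$. Call an arc \emph{good} if it has duration $\tau$ and
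\[
\|u(t)\|_j+\tau\|f(t)\|_j\le C\tau^{-1/5-j},\qquad j=0,1 .
\]

\noindent\textbf{Claim.} \emph{For all integers $d\ge0$ and $m\ge4$ there is an integer $n$ such that, for all small $\tau$, a chain of $n$ good arcs joins $u_0$ to a state $g$ supported in $B_{R+2}$ with $\|g\|_m\le C\tau^{d/5}$.}
\medskip

For $d=0$, apply Lemma \ref{arc} to $u_0$, with $1$ in place of $\widetilde\chi$. Assume that the claim holds for $d$ and every $m$. Use it with $3m+11$ in place of $m$, and then apply Proposition \ref{core} with $\sigma=C\tau^{d/5}$. Since $A\le C\tau^{-1/5}$ and $\varepsilon\le C\tau^{1/5}$, this adds a good arc. Its endpoint $r_0$ satisfies, with $l=0$,
\begin{equation}\label{rl}
\|r_l\|_{m,\lambda}\le C\tau^{(d+1)/5},\qquad\|r_l\|_j\le C\tau^{-1/5-j}\quad(0\le j\le m).
\end{equation}

It remains to let the high frequencies leave. Define $r_{l+1}=\chi v_l(\tau)$, where $v_l$ is the free solution with datum $r_l$. By Lemma \ref{cauchy}(a), the bounds \eqref{rl} hold for each $l$, with a constant depending on $l$. In particular $\|r_l\|_0\le C$, and Lemma \ref{arc} joins $r_l$ to $r_{l+1}$ by a good arc. Lemmas \ref{exit} and \ref{cauchy}(a) give
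\[
\|r_{l+1}\|_m\le C\|r_l\|_{m,\lambda}+C\tau\|r_l\|_0^4\|r_l\|_m\le C\tau^{(d+1)/5}+C\tau\|r_l\|_m .
\]
Hence $\|r_l\|_m\le C\tau^{(d+1)/5}$ for $l=m+d+1$, and the claim is proved.

Now take $m=23$ and $d=25\cdot500$, and let $\tau=T/(n+1)$. Proposition \ref{iter} drives the resulting state to zero in the remaining time $\tau$, with $\|u\|_1+\|h\|_1\le C\tau^{d/25-500}=C$. On the whole of $[0,T]$ we thus have
\[
\|u(t)\|_j+T\|h(t)\|_j\le CT^{-1/5-j},\qquad j=0,1 .
\]
Since $\cA^0\hookrightarrow\FL\cap L^2\cap L^\infty$ and $\cA^1\hookrightarrow H^1$, all the bounds in (ii) follow. \qed

\subsection{Energy space: Proof of Theorems \ref{poly} and \ref{radius}(i)}
We first steer $u_0$ exactly to a smooth compactly supported state. Let $0<\eta\le1/2$ be a parameter, to be chosen in terms of $L$.

\step{1}{An interval on which the solution is dispersed.}
Divide $[0,T/2]$ into $n$ equal intervals. On one of them, $J$, we have $\|v\|_{S(J)}\le CLn^{-1/10}$. We use no control before $J$. Translate time so that $J=[0,\tau]$, with $\tau=T/(2n)$, and let $y_0$ be the state at the beginning of $J$. For $n=n(\eta,L)$ large, \eqref{str} and \eqref{persist} give
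\begin{equation}\label{y0}
\|e^{it\Delta}y_0\|_{S(J)}\le\eta,\qquad\|y_0\|_{H^1}\le\min\{L,\,C(L)\|u_0\|_{H^1}\}.
\end{equation}

\step{2}{A regularizing linear control.}
Take $\vartheta\in C_c^\infty((0,\tau))$ with $0\le\vartheta\le2/\tau$ and $\int\vartheta=1$. For $z\in H^1$, let $f_z=-i\vartheta(t)(1-\chi)e^{it\Delta}z$. The linear solution with datum $z$ and force $f_z$ is
\[
w_z(t)=e^{it\Delta}z-\int_0^t\vartheta(s)e^{i(t-s)\Delta}(1-\chi)e^{is\Delta}z\,ds .
\]
Expand $\chi$ as a Fourier integral and use \eqref{gal}. This gives $\|w_z(t)\|_{L^{10}}\le(2+\|\widehat\chi\|_{L^1})\|e^{it\Delta}z\|_{L^{10}}$. Together with the Strichartz estimates, we get
\begin{equation}\label{wz}
\|w_z\|_{S(J)}\le C\|e^{it\Delta}z\|_{S(J)},\qquad\|w_z\|_{X(J)}\le C\|z\|_{H^1}.
\end{equation}
The final state is
\[
\mathcal Kz:=w_z(\tau)=\int_0^\tau\vartheta(s)e^{i(\tau-s)\Delta}\chi e^{is\Delta}z\,ds .
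\]

For $K\ge1$, let $Q=\beta(\tau D/K)$. The local smoothing estimate $\|\chi e^{is\Delta}z\|_{L^2(0,1;H^1)}\le C\|z\|_{H^{1/2}}$ of \cite{CS} gives
\[
\|\mathcal K(1-Q)z\|_{H^1}\le C\tau^{-1/2}\|(1-Q)z\|_{H^{1/2}}\le CK^{-1/2}\|z\|_{H^1}.
\]
The identity $xe^{it\Delta}=e^{it\Delta}(x-2it\nabla)$ gives
\[
\|x\,\mathcal KQz\|_{H^1}\le C\|z\|_{H^1}+C\tau\|Qz\|_{H^2}\le CK\|z\|_{H^1}.
\]
Consequently $\mathcal K':=\beta(x/\rho)\mathcal KQ$ satisfies $\|\mathcal K'-\mathcal K\|_{H^1\to H^1}\le C(K^{-1/2}+K/\rho)$. Choose $K$ and then $\rho\ge R+2$, depending only on $\eta$, so that this is at most $\eta$. The function $\mathcal K'z$ is supported in $B_\rho$, and
\begin{equation}\label{smooth}
\|\mathcal K'z\|_{23}\le C\|\mathcal K'z\|_{H^{25}}\le C_\eta\,\tau^{-24}\|z\|_{H^1}.
\end{equation}

Let $\mathcal E=e^{-i\tau\Delta}(\mathcal K'-\mathcal K)$. For $y\in H^1$, put $z=(1+\mathcal E)^{-1}y$ and $\mathcal Wy=w_z+e^{it\Delta}\mathcal Ez$. This solves the linear equation with force $f_z$, starts at $y$ and ends at $\mathcal K'z$. By \eqref{wz}, with $C$ independent of $\eta$,
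\begin{equation}\label{Wy}
\|\mathcal Wy\|_{X(J)}\le C\|y\|_{H^1},\qquad\|\mathcal Wy\|_{S(J)}\le C\|e^{it\Delta}y\|_{S(J)}+C\eta\|y\|_{H^1}.
\end{equation}

\step{3}{The fixed point.}
Define $\mathcal D$ with $t_0=\tau$, and consider the map
\[
u\longmapsto\mathcal W\big(y_0-\mathcal Du(0)\big)+\mathcal Du
\]
on the ball $\|u-\mathcal Wy_0\|_{X(J)}\le\eta\|y_0\|_{H^1}$. By \eqref{y0} and \eqref{Wy}, on this ball $\|u\|_X\le C\|y_0\|_{H^1}\le CL$ and $\|u\|_S\le C(1+L)\eta$. By \eqref{str}, the image lies within $C(L)\eta^4\|y_0\|_{H^1}$ of the center, and the Lipschitz constant is at most $C(L)\eta^3$. So there is a fixed point $u$ when $\eta=\eta(L)$ is small. It satisfies
\[
\mathcal P(u)=f_z,\qquad u(0)=y_0,\qquad u(\tau)=\mathcal K'z,
\]
for some $z$ with $\|z\|_{H^1}\le C(L)\|u_0\|_{H^1}$. The force $f_z=\varphi f_z$ vanishes at both ends of $J$. Up to the end of $J$, the state in $X$ and the control in $C_tH^1$ are bounded by $C(L)T^{-1}\|u_0\|_{H^1}$.

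\step{4}{Conclusion.}
By \eqref{smooth}, Proposition \ref{iter} applies to $\mathcal K'z$, in time $T/2$, with $\sigma=C(L)T^{-24}\|u_0\|_{H^1}$. We then extend the pair by zero up to time $T$. Since $\|u_0\|_{H^1}\le L$ and $500+24(36+\frac15)<1400$, we obtain \eqref{polybound} with $\kappa=1400$. Theorem \ref{poly} is proved.

\medskip
For Theorem \ref{radius}(i), it suffices by \eqref{persist} to bound $\|v\|_{S(\R)}$ in terms of $\delta$. If $\mu=-1$, every finite-energy solution is global and $\|v\|_{S(\R)}\le C(E(u_0))$ by \cite[Theorem 1.1]{CKSTT}. If $\mu=1$, then $E(W)=\frac13\|\nabla W\|_{L^2}^2$, so
\[
E(u_0)\le\delta^2/2<E(W),\qquad\|\nabla u_0\|_{L^2}<\|\nabla W\|_{L^2}.
\]
Under these two conditions the solution is global and $\|v\|_{S(\R)}<\infty$ by \cite[Theorem 1.1]{SZ}. The bound is uniform on $\{E\le\delta^2/2\}$ by the standard profile decomposition argument of \cite{Ke} and \cite[Section 4]{KM}, since every nonlinear profile of a sequence of such data lies below the same thresholds and hence scatters. \qed

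\section{Lower bounds}\label{S4}
\subsection{Rates: Proof of Theorem \ref{sharp}(i)}
Choose a real $\psi\in C_c^\infty(B_R)$ with $\int u_0\psi\ne0$. Testing the equation against $\psi$ eliminates the control, so
\[
-\int u_0\psi\,dx=i\int_0^T\!\!\int\big(u\Delta\psi+N(u)\psi\big)\,dx\,dt .
\]
Since $|u|\le1+|u|^5$, we get for small $T$
\begin{equation}\label{five}
\int_0^T\!\!\int_{B_R}|u|^5\,dx\,dt\ge c .
\end{equation}
H\"older's inequality now gives the lower bound in $L^q$.

For the control, we may assume that $M=\|u_0\|_{\FL}+\|\varphi h\|_{L^1(0,T;\FL)}$ is finite. Suppose first that $TM^4$ is below a small absolute constant. A contraction in $C([0,T];\FL)$ then gives a solution of \eqref{sys} bounded there by $2M$. Since $\FL\cap H^1$ is an algebra and $\|N(w)\|_{H^1}\le C\|w\|_{L^\infty}^4\|w\|_{H^1}$, this solution stays in $H^1$. It belongs to $X([0,T])$ by the Strichartz estimates, so it is $u$ by uniqueness. Then \eqref{five} gives $TM^5\ge c$. In the other case $M\ge cT^{-1/4}$.

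In both cases $M\ge cT^{-1/5}$. Multiplication by $\varphi$ is bounded on $\FL$, because $1-\varphi\in C_c^\infty$. Hence $\|h\|_{L^1(0,T;\FL)}\ge cT^{-1/5}$ for small $T$, and H\"older's inequality gives the bound for every $p$.

Finally, $w=\psi u\in C_tH^1\cap C^1_tH^{-1}$ solves $i\partial_tw+\Delta w+\mu|u|^4w=[\Delta,\psi]u$, with $w(T)=0$. The potential is real, so the mass identity yields
\[
0<\|\psi u_0\|_{L^2}\le\int_0^T\|[\Delta,\psi]u\|_{L^2}\,dt\le CT\|u\|_{L^\infty(0,T;H^1)} .
\]
This completes the proof. \qed

\subsection{Comparison with the linear cost: Proof of Theorem \ref{law}}
Here $\|h\|$ is the norm in $C([0,T];H^1)$, and $\delta_0\le1$. Let
\[
\mathcal Lh=i\int_0^Te^{-it\Delta}(\varphi h(t))\,dt
\]
be the datum that $h$ drives to zero for the linear equation.

\step{1}{The linear cost.}
We use a Gaussian test function, in the spirit of \cite{Mi}. If $G=e^{-|x|^2/(4T)}$, then $|e^{it\Delta}G|\le e^{-|x|^2/(8T)}$ for $0\le t\le T$. Thus $\mathcal Lh=G$ implies
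\[
cT^{3/2}=\|G\|_{L^2}^2\le\int_0^T\|h\|_{L^2}\|e^{it\Delta}G\|_{L^2(|x|\ge R)}\,dt\le CTe^{-R^2/(16T)}\|h\| .
\]
Since $\|G\|_{H^1}\le C$, we get $\gamma_T\ge ce^{c/T}$.

\step{2}{The lower bound.}
By the small-data theory and \eqref{str}, there are $c_1,C_1>0$ with the following property. If $TH\le c_1$ and $\|h\|,\|h'\|\le H$, the nonlinear solution with control $h$ and $u(T)=0$ exists, and $u(0)=\mathcal Lh+\mathcal Jh$, where
\begin{equation}\label{J}
\|\mathcal Jh\|_{H^1}\le C_1(TH)^5,\qquad\|\mathcal Jh-\mathcal Jh'\|_{H^1}\le C_1T^5H^4\|h-h'\| .
\end{equation}
Let $H>\mathcal C(T,\delta)$. If $TH>c_1$ or $C_1(TH)^5>\delta/2$, then $H\ge c\delta^{1/5}/T$. Otherwise, every $u_0$ of norm at most $\delta$ is within $\delta/2$ of some $\mathcal Lh$ with $\|h\|\le H$. Rescaling the remainder and repeating, we write $u_0=\mathcal Lh$ with $\|h\|\le2H$. Hence $\gamma_T\delta\le2H$.

\step{3}{The upper bound.}
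Fix $0<c_2\le1$ with $4c_2\le c_1$ and $C_1(4c_2)^5\le1$. If $\gamma_T\delta\ge c_2\delta^{1/5}/T$, the bound follows from Theorem \ref{poly}, which applies with $L=1$ when $\delta_0$ is small.

Otherwise, let $H=4\gamma_T\delta$. Then $TH\le c_1$ and $2\gamma_TC_1T^5H^4=C_1(TH)^5/(2\delta)\le1/2$. Starting from $h_0=0$, set $r_n=u_0-\mathcal Lh_n-\mathcal Jh_n$, and choose $h_{n+1}$ with
\[
\mathcal L(h_{n+1}-h_n)=r_n,\qquad\|h_{n+1}-h_n\|\le2\gamma_T\|r_n\|_{H^1}.
\]
Since $r_{n+1}=\mathcal Jh_n-\mathcal Jh_{n+1}$, induction and \eqref{J} give $\|r_n\|_{H^1}\le2^{-n}\delta$ and $\|h_n\|\le H$. The limit of $h_n$ is a null control, so $\mathcal C(T,\delta)\le4\gamma_T\delta$. \qed

\subsection{The focusing threshold: Proof of Theorem \ref{radius}(ii)}
We concentrate a nearly threshold solution inside $B_R$. A related sharpness statement, for uniform space-time bounds in exterior domains, appears in \cite{KVZ}.

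\step{1}{A datum with a large scattering norm.}
Duyckaerts and Merle \cite[Theorem 1]{DM} constructed a global $\dot H^1$ solution $W^-$ such that
\[
E(W^-)=E(W),\qquad\|W^-\|_{S((-\infty,0])}<\infty,\qquad W^-(t)\to W\ \text{in }\dot H^1\text{ as }t\to+\infty .
\]
It scatters backward in time. Hence $\|W^-(t)\|_{L^6}\to0$ and $\|\nabla W^-(t)\|_{L^2}\to\delta_*$ as $t\to-\infty$. The convergence to $W$ gives $\|W^-\|_{S([0,\infty))}=\infty$. Choose $t_1$ with $\|W^-\|_{S([0,t_1])}>C_{Sob}L+1$.

On $(-\infty,t_1]$, the solution $W^-$ is bounded in $S$ and in $L^\infty\dot H^1$. The stability theorem \cite[Theorem 3.8]{KV} therefore gives $\nu>0$, independent of $t_0\le0$, with the following property. If $\|\phi-W^-(t_0)\|_{\dot H^1}<\nu$, the free solution $v$ with datum $\phi$ exists on $I=[0,t_1-t_0]$, and $\|v-W^-(t_0+\cdot)\|_{S(I)}\le1$. For $t_0$ very negative, we can choose such a $\phi\in C_c^\infty$ with $\|\nabla\phi\|_{L^2}<\delta_*$. Then
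\begin{equation}\label{large}
\|v\|_{S(I)}>C_{Sob}L .
\end{equation}

\step{2}{Concentration.}
The data $\phi_n=n^{1/2}\phi(n\,\cdot)$ satisfy $\|\phi_n\|_{H^1}<\delta_*$ for large $n$. Suppose that each of them has a controlled solution $u_n$ with $\|u_n\|_{X([0,T])}\le L$. For large $n$, the function $v_n(t,x)=n^{-1/2}u_n(t/n^2,x/n)$ is defined on $I$, starts at $\phi$ and solves \eqref{free} in $B_{nR}$.

By scaling, $\|v_n\|_{S(I)}\le C_{Sob}L$, and $\nabla v_n$ is bounded in $L^\infty L^2\cap L^{10}L^{30/13}$. By the equation, $\partial_tv_n$ is bounded in $L^\infty(I;H^{-1}(B_r))$ for each $r$ and large $n$. The Aubin--Lions lemma gives a subsequence converging in $C(I;L^5_{loc})$. Its limit $v_\infty$ obeys the same bounds, starts at $\phi$, and solves \eqref{free} on $I\times\R^3$ in the sense of distributions.

Since $N(v_\infty)\in L^\infty L^{6/5}$ and $\nabla N(v_\infty)\in L^2L^{6/5}$, the limit satisfies Duhamel's formula and belongs to $C(I;\dot H^1)$. By uniqueness $v_\infty=v$, which contradicts \eqref{large}. \qed

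\section{Comments and open questions}\label{S5}
The nonlinearity lowers the cost for each of the data in Theorem \ref{sharp}, and not only for the worst datum. Indeed, for $\psi\in C_c^\infty(B_R)$, Taylor's formula gives $\|e^{it\Delta}\psi\|_{L^1(|x|\ge R)}=O(t^n)$ for every $n$. Pairing $\mathcal Lh=u_0$ with $\psi$ shows that linear null controls for these data grow faster than every power of $1/T$ in $L^1(0,T;\FL)$. For the nonlinear equation the order in that norm is $T^{-1/5}$.

The following questions are not settled here.
\begin{itemize}
\item[($\mathcal A$)] \textbf{The exponent in the energy norm.} For the data of Theorem \ref{sharp}, the least value of $\|u\|_{L^\infty H^1}$ lies between $cT^{-1}$ and $CT^{-6/5}$. What is its exact order? For $H^1$ data our proof gives only $\kappa=1400$. What is the best $\kappa$?
\item[($\mathcal B$)] \textbf{Rough data.} The proof of \eqref{five} applies to every $H^1$ datum that is nonzero in $B_R$, so $\|u\|_{S([0,T])}\ge cT^{-1/10}$ for these data and small $T$. Is this rate attained without additional regularity?
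\item[($\mathcal C$)] \textbf{The control alone beyond the threshold.} Theorem \ref{radius}(ii) concerns the Strichartz norm of the state. In the focusing case, is $\mathcal C(T,\delta)$ itself infinite for $\delta>\delta_*$?
\end{itemize}

\begin{thebibliography}{99}
\bibitem{BCCD} P. Braz e Silva, R. de A. Capistrano-Filho, J. D. do N. Carvalho and D. Dos Santos Ferreira, \emph{Control of the Schr\"odinger equation in $\R^3$: The critical case}, arXiv:2404.07749.
\bibitem{CRZ} R. de A. Capistrano-Filho, L. Rosier and B.-Y. Zhang, \emph{Nonlinear Schr\"odinger equation in an exterior domain}, arXiv:2610.11968.
\bibitem{CDS} R. Carles, E. Dumas and C. Sparber, \emph{Multiphase weakly nonlinear geometric optics for Schr\"odinger equations}, SIAM J. Math. Anal. 42 (2010), 489--518.
\bibitem{CK} R. Carles and T. Kappeler, \emph{Norm-inflation for periodic NLS equations in negative Sobolev spaces}, arXiv:1507.04218.
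\bibitem{CKSTT} J. Colliander, M. Keel, G. Staffilani, H. Takaoka and T. Tao, \emph{Global well-posedness and scattering for the energy-critical nonlinear Schr\"odinger equation in $\R^3$}, Ann. of Math. 167 (2008), 767--865.
\bibitem{CS} P. Constantin and J.-C. Saut, \emph{Local smoothing properties of dispersive equations}, J. Amer. Math. Soc. 1 (1988), 413--439.
\bibitem{CC} J.-M. Coron and E. Cr\'epeau, \emph{Exact boundary controllability of a nonlinear KdV equation with critical lengths}, J. Eur. Math. Soc. 6 (2004), 367--398.
\bibitem{DGL} B. Dehman, P. G\'erard and G. Lebeau, \emph{Stabilization and control for the nonlinear Schr\"odinger equation on a compact surface}, Math. Z. 254 (2006), 729--749.
\bibitem{DM} T. Duyckaerts and F. Merle, \emph{Dynamic of threshold solutions for energy-critical NLS}, Geom. Funct. Anal. 18 (2009), 1787--1840.
\bibitem{HNT} N. Hayashi, K. Nakamitsu and M. Tsutsumi, \emph{On solutions of the initial value problem for the nonlinear Schr\"odinger equations}, J. Funct. Anal. 71 (1987), 218--245.
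\bibitem{KM} C. E. Kenig and F. Merle, \emph{Global well-posedness, scattering and blow-up for the energy-critical, focusing, non-linear Schr\"odinger equation in the radial case}, Invent. Math. 166 (2006), 645--675.
\bibitem{Ke} S. Keraani, \emph{On the defect of compactness for the Strichartz estimates of the Schr\"odinger equations}, J. Differential Equations 175 (2001), 353--392.
\bibitem{KV} R. Killip and M. Visan, \emph{Nonlinear Schr\"odinger equations at critical regularity}, in Evolution Equations, Clay Math. Proc. 17, Amer. Math. Soc., 2013, 325--437.
\bibitem{KVZ} R. Killip, M. Visan and X. Zhang, \emph{The focusing cubic NLS on exterior domains in three dimensions}, arXiv:1501.05062.
\bibitem{La} C. Laurent, \emph{Global controllability and stabilization for the nonlinear Schr\"odinger equation on some compact manifolds of dimension 3}, SIAM J. Math. Anal. 42 (2010), 785--832.
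\bibitem{LR} G. Lebeau and L. Robbiano, \emph{Contr\^ole exact de l'\'equation de la chaleur}, Comm. Partial Differential Equations 20 (1995), 335--356.
\bibitem{Mi} L. Miller, \emph{How violent are fast controls for Schr\"odinger and plate vibrations?}, Arch. Ration. Mech. Anal. 172 (2004), 429--456.
\bibitem{NX} J. Niu and S. Xiang, \emph{Small-time global controllability of NLS on torus with localized internal control}, arXiv:2612.33071.
\bibitem{RZ} L. Rosier and B.-Y. Zhang, \emph{Exact boundary controllability of the nonlinear Schr\"odinger equation}, J. Differential Equations 246 (2009), 4129--4153.
\bibitem{SZ} Q. Su and Z. Zhao, \emph{Scattering below the ground state for the three-dimensional focusing energy-critical NLS}, arXiv:2609.30228.
\bibitem{WWZ} G. Wang, M. Wang and Y. Zhang, \emph{Observability and unique continuation inequalities for the Schr\"odinger equation}, J. Eur. Math. Soc. 21 (2019), 3513--3572.
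\end{thebibliography}

\end{document}
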